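\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}[section]
\renewcommand{\theproposition}{\arabic{section}.\arabic{proposition}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\I}{\mathbb I}

\begin{document}

\title{An Elementary Proof of Position-Resolved Update Reliability in Neural Polar Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the update-reliability theorem of Zhu, Xu and You. The theorem concerns deterministic successive decoders whose outputs, evaluated on the true preceding bits, stay within a mean-squared budget of a clipped reference predictor at each information position. It bounds their excess block-error rate~(BLER) and identifies the bound with the value of a moment relaxation. The original proof of this identity uses weak-star compactness and Sion's minimax theorem. Here an explicit rule shares each frame among the positions, and the multipliers are chosen to have the least sum that respects the budgets. Lowering one multiplier cannot increase the cost of another position, so every position with a positive multiplier spends its whole budget. This closes the duality gap in the limit. The proof covers zero budgets, zero margins and ties. It needs only bounded convergence and the extreme value theorem in Euclidean space.
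\end{abstract}

\section{Introduction}
Successive cancellation~(SC) decoding of polar codes~\cite{arikan} recovers the information bits one at a time. A bitwise neural decoder keeps this schedule and takes each decision from the sign of a trained predictor. Quantizing or otherwise updating the predictors can reverse some signs. A reliability guarantee must convert the size of the update into a bound on block-error rate~(BLER).

Zhu, Xu and You~\cite[Proposition~3.2]{zxy} obtain such a guarantee from one mean-squared budget per information position. Their bound is an infimum over Lagrange multipliers, and they show that it equals a supremum over fractional first-error indicators. This is the leading contribution of~\cite{zxy} and the result reproved here. The certificates for finite decoder families in the same work are independent of it and are not revisited.

\subsection{Duality Under Moment Constraints}
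Optimization of a fractional indicator under several moment constraints goes back to the generalized Neyman--Pearson lemma, whose multipliers were studied by Dantzig and Wald~\cite{dw}. Weak-star compactness combined with a minimax theorem is an established route to strong duality in such problems~\cite{rk}. The proof in~\cite[Appendix~C]{zxy} takes this route through Sion's theorem~\cite{sion}. It is the only earlier proof of the position-resolved identity known to the present author. For one constraint, a randomized threshold suffices~\cite[Appendix~B]{zxy}, and later work on ordered-statistics decoding also uses a threshold~\cite{zxyosd}. With several budgets, the positions compete for the same frames, so their thresholds cannot be set separately.

\subsection{Monotone Prices and Proportional Allocation}
The method below comes from market equilibrium. Under weak gross substitutes, a subsolution that is not an equilibrium can be improved monotonically~\cite{gsv}. The Oliker--Prussner method in semi-discrete optimal transport uses the same principle~\cite[Section~4.2]{mt}. The closest antecedent is the work of Conitzer \emph{et al.}~\cite{conitzer} on first-price auctions, where the extremal budget-feasible multipliers leave no bidder unnecessarily paced. Afiouni and Kroer~\cite{ak} take extremal multipliers in a smoothed mechanism. The sharing rule below has the ratio form of Luce~\cite{luce}, and proportional rules are known to give near-optimal fractional matchings~\cite{azm}. These ideas are borrowed, but no theorem from these works is invoked.

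\subsection{Contributions}
The contributions are as follows.
\begin{itemize}
\item The bound and the identity of~\cite[Proposition~3.2]{zxy} are proved under their original assumptions: deterministic predictors, clipped reference outputs and arbitrary nonnegative budgets. No minimax, separation, fixed-point or linear-programming duality theorem is used, and no topology is placed on a function space.
\item Under the same assumptions, allocations given by a closed formula in the multipliers satisfy every budget and approach the optimum, with an explicit bound on the gap.
\end{itemize}

\subsection{Paper Outline}
Section~\ref{sec_model} fixes the model. Section~\ref{sec_main} states and proves the theorem, with one scalar estimate deferred to the Appendix. Section~\ref{sec_compare} gives examples and compares the proofs. Section~\ref{sec_conclusion} concludes.

\subsection{Notation}
Write $(x)_+=\max\{x,0\}$, and let $\I(\cdot)$ be an indicator. Vector inequalities hold coordinatewise. The indices $i$ and $k$ always range over the information positions.

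\section{Successive Decoding and Predictor Update Model}
\label{sec_model}
\subsection{System Model and Bitwise Predictors}
A code of length $N$ has a set $\mathcal A_K\subseteq\{1,\ldots,N\}$ of $K\ge1$ information positions. The other source bits are frozen to zero. A frame consists of the source bits $U_1,\ldots,U_N$ and the channel observation $\bm\ell$. Their joint law is fixed and otherwise arbitrary.

A predictor bank has one deterministic measurable real function per information position. Its inputs are $\bm\ell$ and the preceding bits. The sequential decoder supplies its own earlier decisions and decides one exactly when the output is nonnegative.

Fix a reference bank, called the center, and an updated bank $g$. Let $f_i$ and $g_i$ be their outputs on the true input $(\bm\ell,U_1,\ldots,U_{i-1})$. As in~\cite{zxy}, the center is clipped, so $|f_i|\le1$. Let $S$ indicate an SC block error, and set
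\begin{equation}
\begin{gathered}
A=\I\bigl(\exists i:\I(f_i\ge0)\ne U_i\bigr),\\
J=A(1-S),\qquad C=(1-A)(1-S).
\end{gathered}
\end{equation}
Thus $S+J+C=1$.

\subsection{Budgets, Allocations and Multipliers}
Fix budgets $\bm\varepsilon\in[0,\infty)^K$. An allocation is a family of measurable functions $a_i\ge0$ of the frame with $\sum_i a_i\le1$. It is feasible if its cost $\E[Cf_i^2a_i]$ is at most $\varepsilon_i$ for every $i$. The moment relaxation has value
\begin{equation}
V=\sup_{\bm a\ \mathrm{feasible}}\E\Bigl[C\sum_i a_i\Bigr].
\label{eq_primal}
\end{equation}
For multipliers $\bm\lambda\ge\bm0$, define the scores and the dual objective by
\begin{equation}
\begin{gathered}
s_i=(1-\lambda_if_i^2)_+,\\
D(\bm\lambda)=\bm\lambda^\top\bm\varepsilon+\E\bigl[C\max_i s_i\bigr].
\end{gathered}
\label{eq_dual}
\end{equation}
The envelope of~\cite{zxy} is
\begin{equation}
\varPhi(\bm\varepsilon)=\inf_{\bm\lambda\ge\bm0}\Bigl\{\bm\lambda^\top\bm\varepsilon
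+\E\bigl[J+C(1-\min_i\lambda_if_i^2)_+\bigr]\Bigr\},
\end{equation}
which equals $\E J+\inf_{\bm\lambda\ge\bm0}D(\bm\lambda)$.

\section{Update Reliability and Exact Duality}
\label{sec_main}
\subsection{From First Errors to the Envelope}
\begin{proposition}[Update reliability, {\cite[Proposition~3.2]{zxy}}]
\label{prop_main}
In the model of Section~\ref{sec_model}, let $\bm\varepsilon\ge\bm0$. Every bank $g$ with $\E(g_i-f_i)^2\le\varepsilon_i$ for all $i$ obeys
\begin{equation}
P_{\rm BLER}^{g}-P_{\rm BLER}^{\rm SC}\le\E J+V=\varPhi(\bm\varepsilon).
\label{eq_main}
\end{equation}
\end{proposition}
\begin{proof}
The inequality uses the first-error argument of~\cite{zxy}. Let $T_i$ indicate that the sequential decoder $g$ first errs at position $i$. Then $\sum_iT_i$ is its block-error indicator. If $CT_i=1$, the decoder reaches position $i$ with the true prefix, so $g_i$ gives the wrong decision while $f_i$ gives the right one. Hence $f_ig_i\le0$ on this event, and $Cf_i^2T_i\le(g_i-f_i)^2$ on every frame. The allocation $(T_i)$ is therefore feasible. The expectation of $\sum_iT_i\le S+J+C\sum_iT_i$ gives the inequality in~\eqref{eq_main}.

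For the equality, take any feasible $\bm a$ and any $\bm\lambda\ge\bm0$. Multiply $1\le\lambda_if_i^2+s_i$ by $Ca_i$, sum over $i$ and take expectations. This gives $\E[C\sum_ia_i]\le D(\bm\lambda)$, so $V\le\inf D$. Proposition~\ref{prop_least} below gives $\inf D\le V$.
\end{proof}

\subsection{Least Budget-Feasible Multipliers}
The reverse inequality calls for an allocation that favors the largest score and varies continuously with $\bm\lambda$. Fix an integer $n\ge1$. Add an idle option with constant score $s_0=1/n$, and share each frame in proportion to the $n$th powers of the scores:
\begin{equation}
p_j=\frac{s_j^n}{s_0^n+\sum_k s_k^n},\qquad j\in\{0\}\cup\mathcal A_K.
\label{eq_share}
\end{equation}
The inequality $x^n(1-x)\le1/n$ on $[0,1]$ gives, as checked in the Appendix,
\begin{equation}
\max_i s_i-\sum_i p_is_i\le\frac{K+1}{n}.
\label{eq_soft}
\end{equation}
Finally, leave the frames with a very small positive margin unallocated:
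\begin{equation}
\mathcal B_n=\{\exists i:0<f_i^2<1/n\},\qquad
a_i=p_i\,\I(\mathcal B_n^{\rm c}).
\label{eq_alloc}
\end{equation}

\begin{proposition}[An explicit near-optimal allocation]
\label{prop_least}
For every $\bm\varepsilon\ge\bm0$ and every integer $n\ge1$, there is $\bm\lambda\in[0,n]^K$ for which~\eqref{eq_alloc} is feasible and
\begin{equation}
D(\bm\lambda)-\E\Bigl[C\sum_i a_i\Bigr]\le\frac{K+1}{n}+\Prob(\mathcal B_n).
\label{eq_gap}
\end{equation}
Consequently, $\inf D\le V$.
\end{proposition}
\begin{proof}
The costs $c_i(\bm\lambda)=\E[Cf_i^2a_i]$ are continuous by bounded convergence. They all vanish at $\bm\lambda=(n,\ldots,n)$, because outside $\mathcal B_n$ each position then has $f_i=0$ or $s_i=0$. Hence
\[
\{\bm\lambda\in[0,n]^K:c_i(\bm\lambda)\le\varepsilon_i\text{ for all }i\}
\]
is nonempty and compact. Choose a point of this set that minimizes $\sum_i\lambda_i$. Its allocation is feasible.

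Suppose that $\lambda_i>0$ and $c_i(\bm\lambda)<\varepsilon_i$. A small decrease of $\lambda_i$ keeps position $i$ within budget, by continuity. It can only increase $s_i$, which enters the other shares~\eqref{eq_share} only through their denominator. No other cost increases, and minimality is contradicted. Therefore, for every $i$,
\begin{equation}
\lambda_i\varepsilon_i=\lambda_ic_i(\bm\lambda)=\E[Ca_i(1-s_i)].
\label{eq_slack}
\end{equation}
The last equality holds because $a_i>0$ forces $s_i>0$, and then $\lambda_if_i^2=1-s_i$. Substituting~\eqref{eq_slack} into~\eqref{eq_dual} gives
\[
D(\bm\lambda)-\E\Bigl[C\sum_i a_i\Bigr]
=\E\Bigl[C\Bigl(\max_i s_i-\sum_i a_is_i\Bigr)\Bigr].
\]
The integrand on the right is at most one on $\mathcal B_n$, and at most $(K+1)/n$ elsewhere by~\eqref{eq_soft}. This proves~\eqref{eq_gap}. The events $\mathcal B_n$ decrease to the empty set, so letting $n\to\infty$ gives $\inf D\le V$.
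\end{proof}

This completes the proof of Proposition~\ref{prop_main}. Zero budgets and zero margins need no separate case, and tied scores simply receive equal shares.

\section{Examples and Comparison of Proofs}
\label{sec_compare}
\subsection{Two Examples with a Zero Budget}
The two-position example of~\cite{zxy} has $C=1$, $(f_1^2,f_2^2)=(0.01,1)$ and $\bm\varepsilon=(0,0.1)$. For $n\ge100$, the event $\mathcal B_n$ is empty and the construction selects
\[
\lambda_1=100,\qquad\lambda_2=1-9^{-1/n}/n.
\]
The allocation is $(0,0.1)$, which is optimal. The dual objective is $0.1+0.9\cdot9^{-1/n}/n$, which tends to $V=0.1$.

In general the infimum need not be attained. Let $K=1$, $C=1$ and $\varepsilon_1=0$, with $f_1^2$ uniform on $[0,1]$. Then $V=0$, whereas $D(\lambda)>0$ for all $\lambda$ and $D(\lambda)=1/(2\lambda)$ for $\lambda\ge1$. No optimal multiplier exists. Thus the textbook duality theorem under Slater's condition, which applies to positive budgets, needs an additional boundary argument to give the full statement.

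\subsection{Prerequisites}
The proof in~\cite{zxy} is brief because it delegates the equality to two general theorems. It views the allocations as a weak-star closed subset of a product of $L^\infty$ balls, obtains compactness from the Banach--Alaoglu theorem, and exchanges supremum and infimum by Sion's theorem. The present proof selects a point in the cube $[0,n]^K$, and the exchange is replaced by a decrease of one coordinate of that point. It uses neither derivatives nor convexity.

The two arguments give different by-products. Weak-star compactness also shows that the supremum in~\eqref{eq_primal} is attained. Attainment is not asserted in~\cite[Proposition~3.2]{zxy} and is not proved here. The present argument gives the explicit feasible allocations~\eqref{eq_alloc} and the gap bound~\eqref{eq_gap}.

\section{Conclusion}
\label{sec_conclusion}
The position-resolved envelope equals its moment relaxation because the positions compete for frames monotonically. Under proportional sharing, lowering one multiplier cannot push another position over budget. The least budget-feasible multipliers therefore satisfy complementary slackness, and the remaining gap vanishes as the sharing rule sharpens. Together with the first-error argument, this proves the update-reliability theorem for all nonnegative budgets.

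\appendix[Derivation of the Sharing Estimate]
For $x\in[0,1]$,
\[
nx^n(1-x)\le(1+x+\cdots+x^{n-1})(1-x)\le1.
\]
Let $t\in(0,1]$ be the largest of the $K+1$ scores, including $s_0$, and put $x_j=s_j/t$. The denominator in~\eqref{eq_share} is at least $t^n$, so
\[
p_j(t-s_j)\le x_j^n(1-x_j)\le1/n.
\]
The left side vanishes for an index with $s_j=t$, and the $K+1$ shares sum to one. Summing over $j$ gives $t-p_0s_0-\sum_ip_is_i\le K/n$. Since $\max_is_i\le t$ and $p_0s_0\le1/n$, this proves~\eqref{eq_soft}.

\end{document}
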